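# Anchor Actions That Are Never Played: How Accurately Can Polynomial Time Recover a Reward?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inverse reinforcement learning for an agent that chooses one of $K+1$ activity levels in each of $m$ interacting markets. Doing nothing anywhere is an anchor action with known reward, but its probability is exponentially small, and planning is NP-hard. We show that the accuracy with which polynomial time can recover a local polynomial reward is $e^{-\Theta(K)}$. One linear program attains error $O(\sqrt{\log m/T}+e^{-cK})$ from a single demonstration of length $T$. This holds at every temperature and discount factor, without a policy model, a $Q$-function, a mixing condition or knowledge of the exogenous dynamics. For continuous actions the second term vanishes. Conversely, for every finite $K$, attaining error $e^{-CK}$ in polynomial time would decide quadratic residuosity, although polynomially many observations suffice statistically.

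## 1 Introduction

Inverse reinforcement learning (IRL) infers an agent's reward from its observed decisions. Many rewards explain the same behavior, so a normalization is needed. Geng et al. (2020) assume an ***anchor action*** with known reward. Their PQR method estimates the policy, then the $Q$-function, then the reward. As with Hotz and Miller (1993), the attraction is that the analyst never solves the agent's problem.

Their application shows why this matters. An airline selects a subset of 1770 markets, and hubs make the markets interact. Read as one joint decision, this problem has $2^{1770}$ actions. The anchor is to serve no market at all, so it never appears in the data. Moreover, a simple reward can produce a policy and a $Q$-function that are intractable to evaluate. Can the reward still be recovered efficiently?

For a myopic agent, the policy is a Markov random field. Such fields can be learned efficiently at every temperature, even when sampling from them is NP-hard (Bresler, 2015; Vuffray et al., 2016; Klivans and Meka, 2017). A forward-looking agent adds to the energy a continuation value that depends on all markets at once.

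We show that the answer then depends on how finely the agent can adjust its actions. Our main contributions are the following.

- We give a polynomial-time estimator with error $O(\sqrt{\log m/T}+e^{-cK})$ in every reward coefficient (Theorem 2). It covers all local polynomial rewards with an anchor, and stable nonlinear dynamics.
- We prove that the exponential term is necessary, up to the constant in the exponent, if quadratic residuosity is hard (Theorem 3). The obstacle is computational, since maximum likelihood has no such term (Theorem 1).

Thus each additional action level buys an efficient analyst a constant number of digits of the reward.

## 2 Energy-Based Modeling on a Network

Let $A_K=\{0,1/K,\dots,1\}$ and $A_\infty=[0,1]$. An action is a vector $a\in A_K^m$. We write $\nu$ for the uniform probability measure on $A_K$ and on its powers.

The state is $s=(x,z)$. The exogenous part $z$ is a Markov chain on an arbitrary space, unaffected by the agent. The endogenous part $x\in\mathbb R^m$ follows
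$$x_{t+1}=F(x_t,z_{t+1})+a_t .$$
With $F=0$, the state records last period's decisions, as in entry models. Other choices of $F$ describe depreciation, spillovers and random shocks.

The agent discounts by $\gamma\in[0,1)$ and maximizes reward plus entropy. Rewards are measured in units of the entropy weight, so low temperature means large coefficients.

**Lemma 1** (Haarnoja et al., 2017). *For a bounded reward, the optimal policy has $\nu$-density $\pi(a|s)=e^{Q(s,a)-V(s)}$, where $V$ is the unique bounded solution of*
$$Q(s,a)=r(s,a)+\gamma\,\mathbb E\big[V(F(x,z')+a,z')\mid z\big],\qquad V(s)=\log\int e^{Q(s,a)}d\nu(a).\tag{1}$$

The demonstration is one trajectory $(s_0,a_0,\dots,s_T,a_T)$ of this policy. It need not be stationary.

## 3 Related Models

### 3.1 Inverse Reinforcement Learning

PQR fits its $Q$-function on transitions where the anchor was played. The sharper bounds of van der Laan et al. (2025) grow with the inverse probability of the anchor, which here is exponential in $m$. Kang et al. (2025) need a realizable model of $Q$. Zeng et al. (2022) and Schlaginhaufen and Kamgarpour (2026) analyze estimators that involve the forward control problem. Ji et al. (2026) and Chen et al. (2026) use the relation between the policy's score and $\nabla_aQ$, and learn a model of that score.

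We use the integration by parts underlying score matching (Hyvärinen, 2005), but never model the score. The closest static result is that of Pabbaraju et al. (2023), who learn polynomial exponential families that are NP-hard to sample. Golowich et al. (2024) prove a cryptographic separation for forward reinforcement learning.

### 3.2 Dynamic Discrete Choice

For finite $K$, (1) is a logit dynamic discrete choice model. Rawat and Rust (2026) survey these models and their curse of dimensionality. Applications with combinatorial choice sets often settle for bounds from moment inequalities (Holmes, 2011; Morales et al., 2019).

Eliminating the value function through first-order conditions is the idea of Euler-equation estimation (Hansen and Singleton, 1982; Aguirregabiria and Magesan, 2013); see also Levine and Koltun (2012). Such moments identify the reward only if the instruments are relevant, which is usually assumed. Our main step proves relevance, uniformly in $m$, from the anchor. It draws on identification at infinity (Chamberlain, 1986) and on identification by analyticity (Fox et al., 2012).

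## 4 Direct Reward Estimation

This section presents the estimator. Section 5 states its guarantee.

### 4.1 Anchor-Action Assumption

**Assumption 1.** The reward is $r=r_0+r_\theta$, where
$$r_\theta(s,a)=\sum_\ell\theta_\ell\,\psi_\ell(z)\,x^{S_\ell}a^{U_\ell},\qquad U_\ell\ne0,\quad|\psi_\ell|\le1,\quad\|\theta\|_\infty\le b .$$
The multi-indices $S_\ell,U_\ell$ and the features $\psi_\ell$ are known, and $\theta$ is unknown. The function $r_0(z,a)$ is a known sum of terms of the same form, with $S=0$ and coefficients at most $B$ in absolute value. Every term has degree at most $d$, and every market occurs in at most $d$ terms.

The condition $U_\ell\ne0$ is the anchor assumption $r(s,0)=0$. The known part $r_0$ allows strong penalties that encode operating constraints. It can be taken to be zero on a first reading.

**Assumption 2.** There are $L\ge1$ and $\rho\in[1/2,1)$ such that the following hold for every $z$.

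1. The map $F(\cdot,z)$ is holomorphic on $\{x:\max_j|\operatorname{Im}x_j|<1\}$ and real on $\mathbb R^m$.
2. Its Jacobian has $\ell_1\to\ell_1$ norm at most $\rho$ there, and each $x_j$ enters a fixed set of at most $d$ components.
3. The box $\mathcal X=[-L,L]^m$ contains $x_0$, and $F(\mathcal X,z)+[0,1]^m\subseteq\mathcal X$.

**Assumption 3.** For each monomial in $r_\theta$, let $\psi$ be the vector of features multiplying it. Then $T^{-1}\sum_{t=1}^T\psi(z_t)\psi(z_t)^\top\succeq\lambda I$, where $\lambda>0$.

Assumption 3 only excludes collinear covariates, and it can be checked from the data.

The analyst observes $x_t$, $a_t$, the feature values and the Jacobians $J_t=\partial_xF(x_t,z_{t+1})$. The law of $z$ is unknown. The rest of $z_t$, such as the agent's private forecasts, may be hidden.

### 4.2 Removing the $Q$-function

**Definition 1.** The *hindsight gradient* is
$$G_{t,i}(\theta)=\partial_{a_i}r_\theta(s_t,a_t)+\sum_{k=1}^{T-t}\gamma^k\big\langle\nabla_xr_\theta(s_{t+k},a_{t+k}),\,J_{t+k-1}\cdots J_{t+1}e_i\big\rangle .\tag{2}$$
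An empty product is the identity. We write $G^\infty_{t,i}$ when the sum runs to infinity.

This is the gain from raising $a_{t,i}$ while all later actions stay fixed. It is observable and linear in $\theta$. Formula (1) defines $\pi(a|s)$ for all $a\in[0,1]^m$, so the following derivative makes sense for finite $K$ as well.

**Lemma 2.** $\ \mathbb E[G^\infty_{t,i}(\theta)\mid s_t,a_t]=\partial_{a_i}\big(\log\pi(a_t|s_t)-r_0(z_t,a_t)\big)$.

### 4.3 Removing the Policy

Let $N_i$ consist of $i$ and the markets sharing a term of $r_\theta$ with it, so $|N_i|\le d^2$. Let $\Psi_i(z)\in[-1,1]^d$ list the features of the terms of $r_\theta$ containing $a_i$. Suppressing the index $i$, put
$$u_t=(a_{t-1,N},a_{t,N}),\qquad \omega_t=e^{-r_0(z_t,a_t)}\int e^{r_0(z_t,(a'_N,\,a_{t,-N}))}d\nu(a'_N).$$
The weight $\omega_t$ cancels the known part of the energy, as in interaction screening (Vuffray et al., 2016). It involves only nearby markets.

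Let $\chi$ be the Bernstein polynomial of degree $4q$ of the tent function $\max(0,1-4|y-\frac12|)$. Partition $[-1,1]^d$ into cells of side $1/R$.

**Definition 2.** An *instrument* $\varphi$ consists of a market $i$, a cell and a multi-index $\mu\in\{0,\dots,D\}^{2|N_i|}$. Its value and its moment are
$$\varphi_t=\mathbf 1\{\Psi_i(z_t)\in\text{cell}\}\,\chi(a_{t,i})\,u_t^\mu,\qquad M_\varphi(\theta')=\frac1T\sum_{t=1}^T\omega_{t-1}\omega_t\Big(\frac{\partial\varphi_t}{\partial a_{t,i}}+\varphi_tG_{t,i}(\theta')\Big).$$

By Lemma 2, the mean of each summand at the true $\theta$ is, up to truncation, the integral of a derivative. It vanishes for continuous actions. On a grid it is a quadrature error, which is exponentially small because $V$ is analytic.

### 4.4 Identifying the Reward

A false reward $r_{\theta+\Delta}$ would also satisfy these moments if the two parts of $G(\Delta)$ cancelled on average. We cannot compute the mean of the second part, so we must exclude cancellation without knowing it.

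The Bellman equation also makes sense at states far outside $\mathcal X$, which the agent never reaches. At such states the first part of (2) dominates. Indeed, the anchor forces every term to contain an action, and differentiating in that action preserves the degree in $x$. Differentiating in $x$ lowers it.

Cancellation is therefore impossible far away. Analytic continuation then shows that it is impossible on the states the agent does visit. Only boundedly many coordinates are continued, so no constant depends on $m$.

### 4.5 Full Algorithm

The integers $R,D$ and a number $c_1>0$ are constants fixed in Supplement B. We take $q=\lfloor c_1K\rfloor$ for finite $K$, and $q=16$ for $K=\infty$. If $q<16$, the algorithm returns $0$.

> **Algorithm 1** (Direct Reward Estimation)
>
> **Input:** the demonstration, $\gamma$ and the reward terms.
>
> 1. Form the linear functions $G_{t,i}$ by (2).
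> 2. Form the affine function $M_\varphi$ for every instrument.
> 3. **Return** $\hat\theta\in\arg\min_{\|\theta'\|_\infty\le b}\max_\varphi|M_\varphi(\theta')|$.

Step 3 is a linear program with $O(m)$ variables and constraints. The proof needs the integral in $\omega_t$ only up to a constant factor. The running time is therefore polynomial in $m$, $T$, $B$ and, when it is finite, $K$.

## 5 Theoretical Analysis

Positive constants $c,C$ depend only on $(d,b,\rho,L,\lambda)$, and $C_K$ may also depend on $K$. Each probability statement bounds the chance that Assumption 3 holds and the conclusion fails. All proofs are in the Supplements.

### 5.1 Estimation Error with Known Transitions

We first ignore computation and ask what the data determine.

**Theorem 1.** *Let Assumptions 1 and 3 hold with $K<\infty$, $F=0$, $x_0\in A_K^m$, and every exponent in $r_\theta$ at most $K$. Suppose $z$ is observed and its kernel is known. With probability at least $1-\delta$, maximum likelihood over a fine grid of parameters satisfies*
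$$\|\hat\theta-\theta\|_\infty\le e^{C_K(1+B)}\sqrt{\frac{m\log\frac{2mT}{1-\gamma}+\log\frac1\delta}{T}} .$$

So the anchor does not have to be observed. This estimator, however, solves the agent's problem for every candidate reward.

### 5.2 Efficient Estimation with Unknown Exogenous Transitions

**Theorem 2.** *Let Assumptions 1 to 3 hold, with $K\in\{1,2,\dots,\infty\}$ and $\gamma\in[0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\|\hat\theta-\theta\|_\infty\le e^{C(1+B)}\sqrt{\frac{\log(2m/\delta)}{T}}+Ce^{-cK}.\tag{3}$$

The bound does not depend on $\gamma$ or on the law of $z$, and its second term does not depend on $B$. It controls the coefficients themselves, so it also controls the reward in new environments.

**Remark 1.** The rate $\sqrt{\log m/T}$ is optimal. This follows from Fano's inequality applied to the $m$ rewards $\varepsilon a_j$, whose trajectory laws have pairwise divergence $O(T\varepsilon^2)$.

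**Remark 2.** Sampling the optimal action is NP-hard in this class, already for $r_0=0$ and constant $b$. On a cubic graph take $r=\beta\sum_{ij}(a_i+a_j-2a_ia_j)$ with $\beta$ an integer. Restricting the integral to a box of side $1/\beta$ at a maximum cut gives
$$\mathbb E_\pi r\ge\log\int e^rd\nu\ge\beta\cdot\mathrm{MaxCut}-m(3+\log\beta).$$
Rounding the coordinates independently gives a cut of expected size $\mathbb E_\pi r/\beta$. For large $\beta$, such an approximation is NP-hard (Alimonti and Kann, 2000).

### 5.3 The Limit of Efficient Estimation

In the *quadratic residuosity problem*, the input is a product $\mathsf N$ of two distinct primes congruent to 3 modulo 4, and a number $\mathsf w$ of Jacobi symbol $+1$. The task is to decide whether $\mathsf w$ is a square modulo $\mathsf N$. Its hardness is a standard assumption (Goldwasser and Micali, 1984).

**Theorem 3.** *There are absolute constants $d_0,C_0$ with the following property. Fix $K<\infty$ and a rational $\gamma\in(0,1)$. Consider the instances of Theorem 1 with $d=d_0$, $b=\lambda=1$ and $B\le C_0K^3\log(Km)$, where the kernel of $z$ is given as a polynomial-size sampler. Suppose an estimator runs in time polynomial in $m$ and, on every such instance, achieves*
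$$\|\hat\theta-\theta\|_\infty\le\gamma^3e^{-C_0K}$$
*with probability at least $2/3$. Then quadratic residuosity can be decided in randomized polynomial time.*

Dependence $e^{O(B)}$ is the usual standard of efficiency for graphical models (Santhanam and Wainwright, 2012). On the instances of Theorem 3 it is polynomial in $m$. Theorem 1 therefore reaches any fixed accuracy with polynomially many observations, and Theorem 2 reaches $Ce^{-cK}$ in polynomial time. Under the hardness assumption, the optimal polynomial-time accuracy is thus $e^{-\Theta(K)}$.

## 6 Airline Market Entry Analysis

We report no experiments, but the theorems apply to the joint form of the airline problem. A natural reward is
$$r(s,a)=\sum_i\langle\theta_i,\psi_i(z)\rangle a_i+\sum_{i\sim j}\theta_{ij}a_ia_j+\sum_i\theta'_i\,x_ia_i ,$$
whose terms describe market profit, connections between routes and the benefit of incumbency.

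If the airline chooses among many flight frequencies, Theorem 2 recovers these coefficients from a history of length logarithmic in the number of markets. The airline may hold private forecasts. For pure entry decisions, $K=1$, and Theorem 3 shows that no efficient method is consistent over all local rewards. Rivals are treated as exogenous here, and unobserved variables may not enter the current payoff.

## 7 Conclusions

An anchor action can support efficient reward recovery without ever being played, and without estimating the policy or the $Q$-function. Discreteness of the actions imposes a computational error of $e^{-\Theta(K)}$.

Our constants are large and have not been optimized, and the interaction graph is assumed known. The lower bound uses known penalties of size $O_K(\log m)$. We do not know whether it holds for bounded $B$.

# Supplements

## A Theoretical Results for Theorem 1

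Here $\Lambda$ denotes a quantity of the form $e^{C_K(1+B)}$, which may change from line to line.

### A.1 Auxiliary Lemma for Theorem 1

Fix $\theta'$ with $\|\theta'\|_\infty\le b$, and let $\Delta=\theta'-\theta$. Let $e(s)$ be the total variation distance between the two policies at $s$. Put
$$e_t=e(s_t),\qquad e_t'=\mathbb E[e_t\mid s_{t-1},z_t],\qquad e_t''=\mathbb E[e_{t+1}\mid s_t].$$

**Lemma 3.** *At $z=z_t$, the coefficient of every monomial of $r_\Delta$ has absolute value at most $\Lambda(e_t+e'_t+e''_t)$.*

*Proof.* Since $F=0$, the function $Q$ depends on $x$ only through $r$. Changing one coordinate of $x$ therefore changes $V$ by at most $C$, and changing one coordinate of $a$ changes $Q$ by at most $C(1+B)$. Under either policy, every value of $a_{N_i}$ thus has probability at least $1/\Lambda$ given the other coordinates.

Let $x^i$ be $x$ with coordinate $i$ set to zero, and let $D^x_if(x)=f(x)-f(x^i)$. Define $D^a_i$ in the same way. Let $p(a_N|x,z)$ be the marginal of the policy on $N=N_i$. Since $D^x_ir$ depends on $a$ only through $a_N$,
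$$D_i^x\log p(a_N|x,z)=D^x_ir(x,z,a)-D_i^xV(x,z).$$
By the anchor assumption, the first term on the right vanishes at $a_N=0$. Subtract the identities for $\theta$ and $\theta'$, first at $a_N=0$ and then at any $a_N$. With $V_\Delta=V_{\theta'}-V_\theta$, this gives
$$|D_i^xV_\Delta(x,z)|+\max_a|D_i^xr_\Delta(x,z,a)|\le\Lambda\big(e(x,z)+e(x^i,z)\big).\tag{4}$$

Average (4) over $x\sim\pi(\cdot|s_{t-1})$ at $z=z_t$. By the probability lower bound, the right side averages to at most $\Lambda e_t'$, and every value of $x_N$ has weight at least $1/\Lambda$. Hence $\max_{x,a}|D_i^xr_\Delta|\le\Lambda e'_t$. A polynomial with exponents at most $K$ is determined by its values on the grid, so this bounds the coefficients of all monomials that involve $x$.

Next,
$$D^a_i\log\frac{\pi_{\theta'}}{\pi_\theta}(a|s_t)=D^a_ir_\Delta(s_t,a)+\gamma\,\mathbb E[D_i^xV_\Delta(a,z')\mid z_t].$$
Take $a\sim\pi_\theta(\cdot|s_t)$. The two conditional laws of $a_i$ given $a_{-i}$ are at mean distance at most $2e_t$, so the left side has mean absolute value at most $\Lambda e_t$. By (4), the last term has mean absolute value at most $\Lambda e_t''$. Thus $\max_a|D_i^ar_\Delta(s_t,a)|\le\Lambda(e_t+e_t'')$. Subtracting the monomials already bounded handles the remaining ones. ∎

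### A.2 Proof of Theorem 1

Changing the reward uniformly by at most $\varepsilon$ changes $\log\pi$ by at most $2\varepsilon/(1-\gamma)$. Take a grid $\Theta$ of mesh $(1-\gamma)/(2dm(T+1))$. It contains a point whose log-likelihood is within 1 of that of $\theta$. Let $H=\log(3|\Theta|/\delta)$.

The Hellinger affinity of the two policies at $s_t$ is at most $\exp(-e_t^2/2)$. Hence, for fixed $\theta'$,
$$\mathbb E\exp\Big(\tfrac12\sum_t\log\frac{\pi_{\theta'}}{\pi_\theta}(a_t|s_t)+\tfrac12\sum_te_t^2\Big)\le1 .$$
Markov's inequality and a union bound give $\sum_te_t^2\le2H+1$ at the likelihood maximizer. By Azuma's inequality, uniformly over $\Theta$, both $\sum e'_t$ and $\sum e''_t$ are at most $\sum e_t+C\sqrt{TH}$. These events hold together with probability at least $1-\delta$. All three sums are then at most $C\sqrt{TH}$.

For a given monomial, let $\Delta_*$ be the corresponding subvector of $\Delta$. Its coefficient $\langle\Delta_*,\psi(z_t)\rangle$ is bounded by $\sqrt d\|\Delta_*\|_2$ and has mean square at least $\lambda\|\Delta_*\|_2^2$. Its mean absolute value is therefore at least $\lambda\|\Delta_*\|_2/\sqrt d$. Lemma 3 gives $\|\Delta\|_\infty\le\Lambda\sqrt{H/T}$. ∎

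## B Theoretical Results for Theorem 2

Here $\Lambda$ denotes a quantity of the form $e^{C(1+B)}$. In particular, $\omega_t\le\Lambda$. The integer $R\ge L$ is chosen in Lemma 7 from $(d,\rho,L,\lambda)$ alone. Let $\mathcal X^+$ be the set of real points within $\ell_1$ distance $2d^2R$ of $\mathcal X$. Assumption 2 makes $\mathcal X^+$ invariant under the dynamics, so (1) defines $V$ on it.

### B.1 Auxiliary Lemmas for Theorem 2

**Lemma 4** (Analyticity of the value). *There are constants $\tau,L_V>0$ such that $V(\cdot,z)$ extends holomorphically to the tube $\{x+\zeta:x\in\mathcal X^+,\ \zeta\in\mathbb C^m,\ \|\zeta\|_1<\tau\}$, with*
$$|V(x+\zeta,z)-V(x,z)|\le L_V\|\zeta\|_1 .\tag{5}$$

*Proof.* Within distance 1 of $\mathcal X^+$, we have $|\partial_{x_j}r|\le L_r$ for a constant $L_r$, because $r_0$ does not involve $x$. Set $L_V=L_r/(1-\rho)$ and $\tau=\min(1/2,1/L_V)$.

Run value iteration from $V_0=0$, and suppose $V_k$ satisfies (5). The perturbation $\zeta$ moves the next state by at most $\rho\|\zeta\|_1$. So $\xi(a)=Q_k(x+\zeta,z,a)-Q_k(x,z,a)$ satisfies
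$$|\xi(a)|\le(L_r+\rho L_V)\|\zeta\|_1=L_V\|\zeta\|_1\le1 .$$
We have $\int e^{Q_k(x+\zeta,z,a)}d\nu=e^{V_{k+1}(x,z)}\,\mathbb Ee^{\xi(a)}$, where the expectation is under a probability measure.

The exponential maps each disc $\{|\xi|\le\varepsilon\}$ with $\varepsilon\le1$ onto a convex set, by the convexity criterion $\operatorname{Re}(1+\xi)\ge0$. Hence the principal logarithm of $\mathbb Ee^{\xi}$ is defined and has modulus at most $L_V\|\zeta\|_1$. This gives a holomorphic $V_{k+1}$ satisfying (5).

The iterates are uniformly bounded on the tube and converge on $\mathcal X^+$, which is a set of uniqueness. Vitali's theorem completes the proof. ∎

**Proof of Lemma 2.** Lemma 4 justifies differentiating (1), which gives
$$\nabla_xV(s_t)=\mathbb E\big[\nabla_xr_\theta(s_t,a_t)+\gamma J_t^\top\nabla_xV(s_{t+1})\mid s_t\big].$$
Also, $\partial_{a_i}(\log\pi-r_0)=\partial_{a_i}r_\theta+\gamma\,\mathbb E[\partial_{x_i}V(s_{t+1})\mid s_t,a_t]$. Substitute the first identity repeatedly into the second. The remainder tends to zero geometrically. ∎

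Let $\Omega\subset\mathbb C$ be the open $\tau/(2d^2)$-neighborhood of $[0,R]$. Fix $i$, $t$, the whole exogenous path, $x_0$ and $a_0,\dots,a_{t-2}$. Split the actions $a_{t-1},\dots,a_T$ into the $n=2|N_i|$ coordinates $u=u_t$ and the remaining coordinates $v$. The dynamics make all later states functions of $(u,v)$. Define
$$w_t(u,v)=\omega_{t-1}\omega_t\prod_{j=t-1}^T\pi(a_j|s_j).$$
The product of policies is the conditional density of $(u,v)$, since $z$ is exogenous.

**Lemma 5** (Continuation of the path density). *The functions $w_t$ and $G_{t,i}(\Delta)$ extend holomorphically to $u\in\Omega^n$. On that set, $|G_{t,i}(\Delta)|\le C\|\Delta\|_\infty$ and $\int|w_t|\,d\nu(v)\le C$. For $u\in[0,R]^n$, we have $w_t>0$ and $\int w_t\,d\nu(v)\ge c$. Given $s_t$, the same conclusions hold for the single factor $\omega_t\pi(a_t|s_t)$, continued in $a_{t,N}$ and integrated over $a_{t,-N}$.*

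*Proof.* Write $u=u'+\zeta$ with $u'\in[0,R]^n$ and $\|\zeta\|_1<\tau$. By contraction, the states generated by $u'$ lie in $\mathcal X^+$, and those generated by $u$ lie within $\tau$ of them. The state at time $j$ differs from its value at $u=0$ by at most $C\rho^{j-t}$ in $\ell_1$. The same is true of the successor states inside the expectation in (1). The bound on $G$ follows from (2).

The product $\omega_je^{r_0(z_j,a_j)}$ does not depend on $a_{j,N}$. Therefore $\log w_t$ depends on $u$ only through
$$\sum_{j=t-1}^T\Big(r_\theta(s_j,a_j)+\gamma\,\mathbb E[V(F(x_j,z')+a_j,z')\mid z_j]-V(s_j)\Big).$$
By (5) and the convexity of $\mathcal X^+$, the $j$th term differs from its value at $u=0$ by at most $C\rho^{j-t}$. Thus
$$\big|\log\big(w_t(u,v)/w_t(0,v)\big)\big|\le C,$$
and this logarithm is real for real $u$.

Finally, $\iint w_t/(\omega_{t-1}\omega_t)\,d\nu\,d\nu=1$, while $\int(\omega_{t-1}\omega_t)^{-1}d\nu(u)=1$ for each $v$. Hence $c\le\int w_t(0,v)\,d\nu(v)\le C$. The argument for the single factor is identical. ∎

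We use the following properties of $\chi$, valid for $q\ge16$.

- We have $0\le\chi\le1$, $|\chi'|\le4$ and $|\chi^{(j)}|\le(8q)^j$ on $[0,1]$. These follow from the formula for derivatives of a Bernstein polynomial.
- The polynomial $\chi$ is within $q^{-1/2}$ of the tent, so $\chi\ge1/4$ on $I=[3/8,5/8]$.
- It is divisible by $(y(1-y))^{q+1}$, because the tent vanishes outside $(1/4,3/4)$.

Below, $\chi(u)$ means $\chi$ applied to the coordinate $a_{t,i}$ of $u$.

**Lemma 6** (Finitely many moments suffice). *For each $\eta>0$ there are $D$, $K_0$ and $\sigma>0$ with the following property. Let $\Phi$ be holomorphic on $\Omega^n$, real at real points and bounded by 1, with $\sup_{[0,R]^n}|\Phi|\ge\eta$. If $K\ge K_0$ and $q\ge16$, then $|\int\chi(u)u^\mu\Phi(u)\,d\nu|\ge\sigma$ for some $\mu\in\{0,\dots,D\}^n$.*

*Proof.* By Montel's theorem these functions form a compact family. By the identity theorem, none vanishes identically on $I^n$. Hence $\sup_{I^n}|\Phi|\ge\eta_1>0$ uniformly over the family.

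Cauchy's estimates make the family uniformly Lipschitz on $[0,1]^n$. So $|\Phi|\ge\eta_1/2$ on a subcube of $I^n$ of some fixed side $h$. If $K\ge2/h$, this subcube has $\nu$-measure at least $(h/4)^n$. Thus $\int\chi\Phi^2d\nu\ge\eta_2$ for a fixed $\eta_2>0$.

Let $P$ be the Bernstein approximation of $\Phi$ of degree $D$ in each variable. Choose $D$ so that $|P-\Phi|\le\eta_2/2$ on $[0,1]^n$. Then $\int\chi P\Phi\,d\nu\ge\eta_2/2$. The absolute values of the monomial coefficients of $P$ sum to at most $3^{nD}$, so we may take $\sigma=3^{-nD}\eta_2/2$. ∎

Let $\mathcal G_t$ be generated by the trajectory through $(s_t,a_t)$. Let $\mathcal G_t'$ additionally contain $x_0$ and the whole exogenous path. Define two matrices, with rows indexed by instruments:
$$(\hat A\Delta)_\varphi=\frac1T\sum_t\omega_{t-1}\omega_t\varphi_tG_{t,i}(\Delta),\qquad(\bar A\Delta)_\varphi=\frac1T\sum_t\mathbb E\big[\omega_{t-1}\omega_t\varphi_tG_{t,i}(\Delta)\mid\mathcal G'_{t-2}\big].$$

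**Lemma 7** (The anchor makes the instruments relevant). *There are constants $R,D,K_0,\sigma>0$ such that, for $K\ge K_0$ and $q\ge16$, Assumption 3 implies $\|\bar A\Delta\|_\infty\ge\sigma\|\Delta\|_\infty$ for all $\Delta$.*

*Proof.* Normalize so that $\max_\ell|\Delta_\ell|R^{|S_\ell|}=1$. Then $\|\Delta\|_\infty\le1$. Let $\ell$ attain the maximum. By the anchor assumption, term $\ell$ contains some action $a_i$. Put
$$f(\xi,y,z)=\partial_{a_i}r_\Delta\big((R\xi,z),y\big).$$
This is a polynomial in $(\xi_N,y_N)$. It is a sum of at most $d$ terms, each with coefficient at most $d$ in absolute value.

*Step 1: a cell on which $f$ is large.* Consider the coefficient of the monomial of term $\ell$ in $r_\Delta((R\xi,z_t),y)$. It is bounded by $d$, and Assumption 3 gives it mean square at least $\lambda$. Its absolute value is therefore at least $\sqrt{\lambda/2}$ for at least a fraction $\lambda/(2d^2)$ of the times.

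There are $(2R)^d$ cells. One of them contains $\Psi_i(z_t)$ for at least $\lambda T/(2d^2(2R)^d)$ of these times. Fix that cell and one such time $t_0$.

Differentiation in $a_i$ keeps distinct monomials containing $a_i$ distinct. By equivalence of norms on polynomials, there are $\xi^*,y^*\in[0,1]^N$ with
$$|f(\xi^*,y^*,z_{t_0})|\ge c_d\sqrt\lambda ,$$
where $c_d>0$ depends only on $d$. Within the cell, this value of $f$ varies by at most $d^2/R$.

*Step 2: dominance at a distant point.* Evaluate $G_{t,i}(\Delta)$ at $u^*=(R\xi^*,y^*)$ and any $v$. Each coordinate of $x_{t,N}$ is within $L$ of the corresponding coordinate of $R\xi^*$. So the first term of (2) equals $f(\xi^*,y^*,z_t)+O(1/R)$.

All later states satisfy $\|x\|_\infty\le3d^2R$. By the normalization, $|\partial_{x_j}r_\Delta|\le d^2(3d^2)^d/R$ at those states. The sum in (2) is therefore $O(1/R)$ as well.

These implied constants depend only on $(d,\rho,L)$. Choose $R$ so that the three errors total at most $c_d\sqrt\lambda/2$. Then, over all $v$ and all times in the cell, $G_{t,i}(\Delta)(u^*,v)$ has one sign and has absolute value at least $c_d\sqrt\lambda/2$.

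*Step 3: continuation back to the data.* Define
$$\Phi(u)=\frac1T\sum_{t:\,\Psi_i(z_t)\in\text{cell}}\int w_t(u,v)\,G_{t,i}(\Delta)(u,v)\,d\nu(v).$$
By Lemma 5, $\Phi$ is holomorphic and bounded by $C$ on $\Omega^n$. The weights are positive at $u^*$, so Steps 1 and 2 give $|\Phi(u^*)|\ge c$.

For the instrument $(i,\text{cell},\mu)$, we have $(\bar A\Delta)_\varphi=\int\chi(u)u^\mu\Phi(u)\,d\nu$. Apply Lemma 6 to $\Phi/C$, with constants valid for all $n\le2d^2$. ∎

**Lemma 8** (Discretization bias). *If $c_1$ is small enough and $q\ge16$, the $t$th summand $X_t$ of $M_\varphi(\theta)$ satisfies*
$$|\mathbb E[X_t\mid\mathcal G_{t-2}]|\le Ce^{-cK}+C\rho^{T-t}.$$

*Proof.* Lemma 5 gives $\mathbb E[\omega_j\mid s_j]\le C$. Replacing $G$ by $G^\infty$ therefore costs at most $C\rho^{T-t}$.

Now condition on $\mathcal G_{t-1}$ and $s_t$. Since $\partial_{a_i}\log\omega_t=-\partial_{a_i}r_0$, Lemma 2 shows that the conditional mean is
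$$\omega_{t-1}\int\partial_{a_i}(\varphi_t\,\omega_t\,\pi)\,d\nu=\omega_{t-1}\int(\chi g)'(y)\,d\nu(y).$$
Here $g$ is obtained by integrating out the other coordinates of $a_t$. By Lemma 5, it is holomorphic and bounded by $C$ on $\Omega$. For $K=\infty$ the integral is zero.

For finite $K$, put $f=(\chi g)'$. This function and its first $q-1$ derivatives vanish at 0 and 1. Its Fourier coefficients therefore satisfy $\hat f(0)=0$ and $|\hat f(k)|\le(2\pi|k|)^{-q}\|f^{(q)}\|_\infty$. Since $\sum_{j=0}^Kf(j/K)=K\sum_{k\ne0}\hat f(kK)$,
$$\Big|\int f\,d\nu\Big|\le4(2\pi K)^{-q}\,\|(\chi g)^{(q+1)}\|_\infty .$$
Cauchy's estimates give $|g^{(j)}|\le C(Cq)^j$ for $j\le q+1$. By Leibniz's rule, the right side is at most $Cq(Cq/K)^q$. With $q=\lfloor c_1K\rfloor$ and $c_1$ small, this is at most $Ce^{-cK}$. Taking the expectation of $\omega_{t-1}$ completes the proof. ∎

**Lemma 9** (Concentration without mixing). *Let $(\mathcal F_j)$ be a filtration. Let $X_t=\sum_{k=0}^{T-t}X_{t,k}$, where $X_{t,k}$ is $\mathcal F_{t+k}$-measurable and $|X_{t,k}|\le\Lambda\rho^k$. With probability at least $1-\delta$,*
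$$\Big|\frac1T\sum_{t=1}^T\big(X_t-\mathbb E[X_t\mid\mathcal F_{t-2}]\big)\Big|\le C\Lambda\sqrt{\frac{\log(2/\delta)}T}.$$

*Proof.* Write $\mathbb E_j$ for conditioning on $\mathcal F_j$. The sum equals $\sum_{j=0}^T\sum_{t\le j+1}(\mathbb E_j-\mathbb E_{j-1})X_t$. Only the terms $X_{t,k}$ with $k\ge j-t$ contribute to the $j$th increment, so that increment is bounded by $C\Lambda$. Apply Azuma's inequality. ∎

### B.2 Proof of Theorem 2

The error is always at most $2b$. Enlarging $C$, we may therefore assume that $K\ge K_0$, $q\ge16$ and $T\ge\Lambda\log(2m/\delta)$ for a sufficiently large $\Lambda$.

There are at most $Cm$ instruments. By Lemmas 8 and 9, with probability at least $1-\delta/2$,
$$\max_\varphi|M_\varphi(\theta)|\le\Lambda\sqrt{\log(2m/\delta)/T}+Ce^{-cK}.\tag{6}$$

To compare $\hat A$ with $\bar A$, split the sum in (2) at $k_0=\lceil C(1+B)\rceil$. For a suitable constant, the terms with $k>k_0$ contribute at most $\sigma\|\Delta\|_\infty/8$ to each of $\hat A\Delta$ and $\bar A\Delta$.

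By the sparsity of $F$, the remaining terms of each row involve a fixed set of at most $(k_0+1)d^{k_0+1}\le\Lambda$ coefficients. Apply Lemma 9 to each of these entries, with the filtration $\mathcal G'$. With probability at least $1-\delta/2$, we obtain $\|(\hat A-\bar A)\Delta\|_\infty\le\sigma\|\Delta\|_\infty/2$ for all $\Delta$.

Since $M_\varphi(\hat\theta)-M_\varphi(\theta)=(\hat A(\hat\theta-\theta))_\varphi$, Lemma 7 and the optimality of $\hat\theta$ give
$$\frac\sigma2\|\hat\theta-\theta\|_\infty\le\|\hat A(\hat\theta-\theta)\|_\infty\le2\max_\varphi|M_\varphi(\theta)| .$$
Together with (6), this proves (3). ∎

## C Theoretical Results for Theorem 3

In the construction, the exogenous state displays encrypted bits. One of them is selected at random in the next period, and the agent's optimal action decrypts it. The agent's present choice depends on all the bits, while the analyst learns only the selected one.

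In this section $c,C$ are absolute constants, $O(\cdot)$ may depend on $K$ and $\gamma$, and $m$ is sufficiently large.

### C.1 Auxiliary Lemmas for Theorem 3

Every $y$ of Jacobi symbol $+1$ modulo $\mathsf N$ has a unique representation $y=(-1)^h\mathsf t^2$, where $h\in\{0,1\}$, $0<\mathsf t<\mathsf N/2$, and $\mathsf t$ has Jacobi symbol $+1$. We call $y$ a *ciphertext* of $h$, and $(h,\mathsf t)$ its *opening*.

**The decrypting network.** Take a polynomial-size circuit, with fan-in and fan-out at most 2, that verifies an opening of $y$. Given a sign $\varsigma$, it also outputs $h$ if $\varsigma=1$ and $1-h$ if $\varsigma=-1$. Copy this output along a path of wires. Choose the length of the path so that the total number $n$ of wires is a square, and at least $n/2$ wires lie on the path.

Impose constraints that fix the inputs $y$ and $\varsigma$, enforce the gates and require acceptance. These constraints have arity at most 3 and a unique solution.

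Following Papadimitriou and Yannakakis (1991), replace each wire by a block of $n$ markets. Impose every constraint on each of the $n$ layers. Within each block, impose equality along the edges of a bounded-degree multigraph in which every set of $j\le n/2$ vertices has at least $j$ outgoing edges. Such graphs are obtained explicitly by repeating the edges of the Margulis expander (Hoory et al., 2006).

Let $a^*$ be the unique solution. Let $\mathcal E(a)$ be the sum of the multilinear extensions of all violation indicators, plus $\sum_ia_i(1-a_i)$. Let $E(a)$ count its nonzero summands. On the grid, $K^3\mathcal E\ge E$.

Put $m=n^2+2$ and $\beta=\lceil\log(4Km^3)\rceil$. Let $\mathbb P$ be the law on the network proportional to $e^{-\beta K^3\mathcal E}$. Label one market in the last block of the path as market 3.

**Lemma 10.**

1. *If $E(a)<n/2$, then $a$ differs from $a^*$ in at most $2E(a)$ markets.*
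2. *For every $j$, $\ \mathbb P(E\ge j)\le2m^{-j}$.*
3. *For two inputs with the same output bit, the laws of $a_3$ are within $4m^{-n/8}$ in total variation.*

*Proof.* Let $E(a)=e$. At most $e$ coordinates are fractional, and rounding $a$ gives a binary vector that violates at most $e$ constraints. By expansion, at most $e$ rounded coordinates disagree with the majority of their block.

If the majorities are not the solution, some constraint fails in at least $n-e$ layers, so $e\ge n/2$. This proves the first claim.

It also shows that there are at most $m^e$ possible rounded vectors when $e<n/2$, and at most $2^nm^e\le(4m)^e$ otherwise. The fractional coordinates can be chosen in at most $(Km)^e$ ways. Since $a^*$ has weight 1, we get $\mathbb P(E=e)\le(4Km^2e^{-\beta})^e\le m^{-e}$. Summing proves the second claim.

For the third, we use the swapping argument of van den Berg (1993). Draw independent samples for the two inputs. Except with probability $4m^{-n/8}$, each differs from its solution in fewer than $n/4$ markets. The samples then agree on some block of the path.

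On the event that such a block exists, swap everything after the last one. This is an involution that preserves the product weight and exchanges the two values of $a_3$. ∎

Define $D_\kappa(x)=\log\frac{1+e^{\kappa+x}}{1+e^\kappa}$.

**Lemma 11.** *There is a finite set $\mathcal K\subset[0,\log2]$ of rationals, depending only on $K$, such that every $\alpha\in\mathbb R^K$ satisfies*
$$\max_{\kappa\in\mathcal K}\Big|\sum_{k=1}^K\alpha_kD_\kappa(k/K)\Big|\ge e^{-CK}\|\alpha\|_\infty .$$

*Proof.* Put $\alpha_0=-\sum_{k\ge1}\alpha_k$ and $t_k=e^{-k/K}$. As a function $f$ of $t=e^\kappa\in[1,2]$, the sum has derivative
$$f'(t)=\sum_{k=0}^K\frac{\alpha_k}{t+t_k}=\frac{P(t)}{\prod_k(t+t_k)},\qquad\deg P\le K .$$
Since $|t_l-t_k|\ge|l-k|/(eK)$,
$$|P(-t_k)|=|\alpha_k|\prod_{l\ne k}|t_l-t_k|\ge|\alpha_k|\frac{k!\,(K-k)!}{(eK)^K}\ge(2e^2)^{-K}|\alpha_k| .$$
Chebyshev's growth bound gives $|P(-t_k)|\le10^K\max_{[1,2]}|P|$. By Markov's polynomial inequality, $|P|$ stays above half this maximum on a subinterval of length $1/(4K^2)$.

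The denominator of $f'$ is at most $3^{K+1}$, so $f$ varies by at least $e^{-CK}\|\alpha\|_\infty$ on that subinterval. As $|f'|\le2K\|\alpha\|_\infty$, a sufficiently fine grid $\mathcal K$ works. ∎

**Lemma 12.** *Let $0<\varepsilon\le1$ and $0\le\vartheta\le c\,\varepsilon^3$. There is a law of $p$ on $\{0,\frac13,\frac23,1\}$ with mean $\frac12$ under which $\mathbb Ee^{\varepsilon p}$ and $\mathbb Epe^{\varepsilon p}$ both equal $e^{-\vartheta}$ times their values under the uniform law.*

*Proof.* Under the uniform law, the generating polynomial of $3p$ is $g(y)=(1+y+y^2+y^3)/4$. Take the cubic that agrees to first order with $g$ at 1, and with $e^{-\vartheta}g$ at $e^{\varepsilon/3}$. By Hermite's interpolation formula, its coefficients are within $C\vartheta/\varepsilon^3$ of $1/4$. They are therefore positive, and they define the required law. ∎

### C.2 Proof of Theorem 3

**The reward.** Add markets 1 and 2 to the network. Take $F=0$ and
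$$r(s,a)=\theta a_1+x_1a_2a_3+\kappa a_2-\beta K^3\big(a_2(1-a_2)+\mathcal E(a)-\mathcal E(0)\big).$$
The first two terms form $r_\theta$, and the others form $r_0$. The number $\kappa\in\mathcal K$ and the network inputs $y,\varsigma$ are part of $z$. All hypotheses on $d,b,\lambda,B$ hold. The only coefficient in question is the scalar $\theta$.

Let $W(x_1,z)=\log\mathbb E\,e^{x_1a_2a_3}$, with the expectation under the law proportional to $e^{r_0}$. The Bellman operator preserves functions of the form $W(x_1,z)+f(z)$, so $V$ has this form. Consequently $a_1$ is independent of the other actions given $s$, and
$$\pi(a_1|s)\propto\exp\big(\theta a_1+\gamma\,\mathbb E[W(a_1,z')\mid z]\big).\tag{7}$$
The other actions have law proportional to $e^{r_0+x_1a_2a_3}$, whatever the value of $\theta$.

By Lemma 10, $W(\cdot,z)$ is within $O(m^{-n/8})$ of a function $W_{\kappa,o}$ that depends only on $\kappa$ and the output bit $o$. Moreover,
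$$W_{\kappa,o}(0)=0,\qquad W_{\kappa,1}-W_{\kappa,0}=D_\kappa+O(1/m).$$
Thus Lemma 11 remains true with $W_{\kappa,1}-W_{\kappa,0}$ in place of $D_\kappa$. By the separating hyperplane theorem, there is a rational $\eta\in[e^{-CK},1]$ with the following property. For each $k\in\{1,\dots,K\}$, some law $P_k$ of $(\kappa,\varsigma)$ satisfies
$$\mathbb E_{P_k}\big[\varsigma\,(W_{\kappa,1}-W_{\kappa,0})(l/K)\big]=K\eta\,\mathbf 1\{l=k\},\qquad l=0,\dots,K.\tag{8}$$

**The exogenous state.** In each period, $z$ displays a fresh independent $K\times3$ array of ciphertexts, each uniform given its bit. In the next period, nature selects a uniform entry $(k,j)$ of that array as the input $y$, and draws $(\kappa,\varsigma)\sim P_k$. The selection is public.

Let $p_k$ be the mean of the three bits in row $k$, and set $p_0=0$. By (8), up to $O(m^{-n/8})$,
$$\mathbb E[W(l/K,z')\mid z]=w_l+\eta p_l ,$$
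where $w_l$ does not depend on the array. With $\varepsilon=\gamma\eta$, and up to the same error, (7) becomes
$$\Pr(a_1=l/K\mid p)=e^{\theta l/K+\gamma w_l+\varepsilon p_l}/Z_\theta(p),$$
where $Z_\theta(p)$ normalizes the sum over $l$.

**Two models with the same revealed data.** Let $\theta^\dagger=c\,\varepsilon^3$. For $\theta\in\{0,\theta^\dagger\}$, let $q_k^\theta$ be the law of Lemma 12 with $\vartheta=\theta k/K$. In model $\theta$, draw $p$ with probability proportional to $Z_\theta(p)\prod_kq^\theta_k(p_k)$, and draw each row uniformly given its mean. The joint law of $(l,p)$ is then proportional to
$$e^{\theta l/K+\gamma w_l+\varepsilon p_l}\prod_kq_k^\theta(p_k).$$

By Lemma 12, the law of $l$ is the same in both models. So is $\mathbb E[p_k\mid l]$, both for $k=l$ and for $k\ne l$. Given $l$ and the selection, the selected bit equals 1 with probability $\mathbb E[p_k\mid l]$. Hence the *record*
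$$(l,\,k,\,j,\,\kappa,\,\varsigma,\ \text{selected bit})$$
has the same law in both models. In each model, the pairs formed by an array and its record are independent across periods.

**One sampler for both kernels.** Given $(\mathsf N,\mathsf w)$ and two bit arrays $h,h'$, encrypt them entrywise as
$$(-1)^h\,\mathsf w^{\,h\oplus h'}\,\mathsf t^2,\tag{9}$$
with fresh uniform admissible $\mathsf t$. If $\mathsf w$ is a square, these are uniform ciphertexts of $h$. Otherwise they are uniform ciphertexts of $h'$.

The sampler given to the estimator draws $h$ from model 0, draws $h'$ from model $\theta^\dagger$, and applies (9). It is the kernel of model 0 when $\mathsf w$ is a square, and the kernel of model $\theta^\dagger$ otherwise.

**Simulating the demonstration.** Start from $x_0=0$ and the input $y=1$, whose opening is known. Fix a constant $j_0$. In each period, proceed as follows.

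1. Draw a record from the common law, and set $a_1=l/K$.
2. Draw $h$ and $h'$ from their conditional laws given the record, in models 0 and $\theta^\dagger$ respectively. Display the array (9).
3. Draw the remaining actions from the law proportional to $e^{r_0+x_1a_2a_3}$, restricted to network configurations within Hamming distance $2j_0$ of the current solution $a^*$.

The arrays $h$ and $h'$ agree at the selected entry. The simulator therefore knows that entry's opening, and hence the next period's $a^*$. Step 3 takes polynomial time by enumeration, and Lemma 10 bounds its total variation error by $O(m^{-j_0})$.

The same enumeration computes $W_{\kappa,o}$ to accuracy $O(m^{-j_0})$. Linear programming then solves (8) to that accuracy, and all probabilities can be rounded accordingly. Each period thus contributes total variation error $O(m^{-j_0})$. The estimator reads only $T=\mathrm{poly}(m)$ periods, so we can choose $j_0$ with $Tm^{-j_0}\to0$.

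The simulated trajectory is therefore within $o(1)$ of a true demonstration with $\theta=0$ if $\mathsf w$ is a square, and with $\theta=\theta^\dagger$ otherwise. For large $C_0$, we have $\theta^\dagger\ge3\gamma^3e^{-C_0K}$. Comparing the estimate with $\theta^\dagger/2$ then decides residuosity with probability at least $2/3-o(1)$, and repetition amplifies this probability. ∎
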